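# Optimization Error of the Group Bridge with Noisy Images: Sharp Limits for Nearly Isotropic Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

Noise-corrected multi-task regression under the group bridge penalty is justified by error bounds for its global optimum. Ma and Kundu (2021) left open whether this optimum can be computed with an error that is negligible next to its statistical error. We study the question for Gaussian designs, a fixed number of tasks, a rational bridge exponent $\gamma\in(0,1)$, a penalty level above the noise, and a sample size that is large relative to the sparsity and the constraint radius. Our lower bounds assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. At a prescribed penalty level, and under any bound $\kappa>1$ on the condition number, no polynomial-time algorithm guarantees a ratio of optimization error to statistical error below $1-\gamma$. A modified thresholded gradient method attains $1-\gamma+\varepsilon$ when $\kappa$ is close to one. The best ratio for the square-root penalty therefore tends to exactly $1/2$ as $\kappa\downarrow1$. As $\kappa\to\infty$, the lower bound rises to one. If the algorithm may choose the penalty level within a factor of two, then for $\kappa$ near one the best squared optimization error has the exact order of $\kappa-1$ times the worst-case squared statistical error. Ordinary proximal gradient descent at a random penalty level attains this order.

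## 1. Introduction

Imaging studies often produce several related regression problems, one for each visit or experiment, whose covariates are measured with error. Ma and Kundu (2021) proposed to fit them jointly, combining a wavelet expansion, the corrected loss of Loh and Wainwright (2012), and a penalty that groups each wavelet coefficient across tasks. They bounded the statistical error of the global optimum under convex $L_{1,q}$ penalties and under the group bridge of Huang et al. (2009).

Such a bound describes a computed estimate only if that estimate is close to the optimum. For convex penalties, their Theorem 3.3 builds on Agarwal et al. (2012) to show that projected gradient descent reaches
$$
\|\eta^{(i)}-\hat\eta\|^2\le c\,\frac{k\log p}{n}\,\|\hat\eta-\eta^0\|^2 . \tag{1}
$$
Here $\hat\eta$ is the optimum, $\eta^0$ is the truth, and $k$ of the $p$ groups are active. They list the non-convex counterpart of (1) as an open problem, and suggest that its absence may explain the weaker numerical performance of their group bridge method.

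Existing positive results do not cover this case. Loh and Wainwright (2015) treat penalties whose concavity is dominated by the curvature of the loss, which excludes the bridge. Zhang and Zhang (2012) give conditions under which the global solution is the unique sparse local solution, but note that zero is always a local solution for the bridge. Hu et al. (2017) prove local linear convergence of proximal gradient methods for group $\ell_{p,q}$ penalties, without identifying the limit as the global optimum.

Existing negative results do not settle it either. Huo and Chen (2010), Chen et al. (2014) and Chen et al. (2017) prove that concave penalized regression is NP-hard. They use arbitrary designs and measure error in the objective value, and Chen et al. (2017) point out that distributional assumptions might restore tractability. Zhang et al. (2014) and Lin et al. (2026) relate the hardness of sparse regression to poor conditioning. None of these results says how close to the optimum one can get on a well-conditioned random design.

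In this article, we determine that distance for nearly isotropic Gaussian designs, under conditions (C1)–(C3) below and the assumption $\mathrm{NP}\not\subseteq\mathrm{BPP}$. We make three contributions.

First, we show that the best achievable ratio $\|\tilde\eta-\hat\eta\|/\|\hat\eta-\eta^0\|$ tends to $1-\gamma$ as the condition number bound $\kappa$ decreases to one. The constant is the same for every fixed number of tasks. The algorithm that attains it rests on a geometric inequality for the group bridge thresholding map.

Second, we show that the ratio cannot be below $1-O(\kappa^{-2})$. For large $\kappa$, an efficient algorithm can thus guarantee little more than what it would get by reporting $\eta^0$ itself.

Third, we determine the effect of freedom in tuning. For $\kappa$ near one, the best squared optimization error becomes a fraction of order $\kappa-1$ of the worst-case squared statistical error. For isotropic designs, such as those simulated by Ma and Kundu, this fraction vanishes at most penalty levels as the sample size grows.

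Several ingredients are borrowed. The scalar bridge threshold is classical (Knight and Fu, 2000). The view of an optimum as a fixed point of thresholding, and the associated contraction argument, follow Beck and Eldar (2013) and Blumensath and Davies (2009). Liu and Barber (2020) found that rules between hard and soft thresholding are optimal for a different criterion. Replicating a variable to make a solution hard to locate is familiar from work on approximating NP witnesses (Feige et al., 2000). Averaging the curvature of a concave value function over a parameter is a standard device for disordered systems (Aizenman and Wehr, 1990).

Section 2 describes the model. Section 3 treats a prescribed penalty level, Section 4 treats a tuned one, and Section 5 discusses limitations. All proofs are in the Supplementary Materials.

## 2. Multi-task Learning under the Group Bridge

We work directly with wavelet coefficients. For $m=1,\dots,M$ and $i=1,\dots,n$, we observe
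$$
y_{mi}=c_{mi}^T\eta^0_m+\epsilon_{mi},\qquad w_{mi}=c_{mi}+u_{mi}.
$$
The variables $c_{mi}\sim N(0,\Sigma_m)$, $u_{mi}\sim N(0,\sigma_u^2I_p)$ and $\epsilon_{mi}\sim N(0,\sigma^2)$ are independent, and $\sigma_u$ is known. We fix $M\ge1$, $\sigma>0$, $\sigma_u\ge0$ and a rational $\gamma\in(0,1)$. Constants may depend on these quantities. Ma and Kundu take $\gamma=1/2$.

A coefficient array $\eta\in\mathbb R^{p\times M}$ has columns $\eta_m$ and rows $\eta_{(j)}$. The norms $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise, the first being Euclidean. Matrices act task by task, so that $(\Sigma\eta)_m=\Sigma_m\eta_m$. Put
$$
\hat\Gamma_m=\frac1n\sum_iw_{mi}w_{mi}^T-\sigma_u^2I,\qquad \hat g_m=\frac1n\sum_iw_{mi}y_{mi},\qquad \mathcal L(\eta)=\tfrac12\langle\eta,\hat\Gamma\eta\rangle-\langle\hat g,\eta\rangle .
$$
The corrected group bridge estimator is any
$$
\hat\eta\in\operatorname*{argmin}_{\eta\in\Omega}\{\mathcal L(\eta)+\lambda\rho(\eta)\},\qquad \rho(\eta)=\sum_jP(\eta_{(j)}),\quad P(b)=\|b\|_1^\gamma . \tag{2}
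$$
The set $\Omega$ is either $\{\rho(\eta)\le R\}$ or $\{\|\eta\|_1\le R^{1/\gamma}\}$. These are the two constraints used by Ma and Kundu, and our results hold for both.

The penalty removes coefficients on the scale $t=\lambda^{1/(2-\gamma)}$. Let $\mathcal P(\kappa,C)$ be the class of problems with $p\ge2$ and $k\ge1$ that satisfy the following conditions.

*(C1)* The eigenvalues of each $\Sigma_m$ lie in $[\kappa^{-1/2},\kappa^{1/2}]$. The array $\eta^0$ has at most $k$ nonzero rows, and $\|\eta^0\|\le1$.

*(C2)* $t\ge C\sqrt{\log p/n}$ and $R\ge2\rho(\eta^0)$.

*(C3)* $s:=\lceil\max\{k,\ t^{-2}\|\eta^0\|^2,\ t^{-1}R^{1/\gamma}\}\rceil\le n/(C\log p)$.

Condition (C2) places the threshold above the noise and leaves some slack in the constraint. Condition (C3) controls the indefiniteness of $\hat\Gamma$ on $\Omega$. For $k$ signals of size $t$ and $R\asymp\rho(\eta^0)$, it asks for $n\gtrsim k^{1/\gamma}\log p$. No minimum signal strength is assumed.

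An algorithm receives the data, $\lambda$ and $R$. It may randomize, and it reads polynomially many bits of each observation.

**Definition 2.1.** *An algorithm attains the ratio $c$ on $\mathcal P(\kappa,C)$ if, for every problem in the class, with probability at least $2/3$ its output $\tilde\eta$ satisfies*
$$
\|\tilde\eta-\hat\eta\|\le c\,\|\hat\eta-\eta^0\|+2^{-n}
$$
*for some global optimum $\hat\eta$. Let $c^*(\kappa)$ be the infimum of the ratios attained in polynomial time on $\mathcal P(\kappa,C)$, over all constants $C$.*

A polynomial-time guarantee of the form (1) would give $c^*(\kappa)=0$.

## 3. Optimization Error with a Prescribed Penalty Level

### 3.1. Theoretical limits

**Theorem 3.1** (lower bound). *Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. There is a constant $C_\gamma$ such that, for every $\kappa>1$,*
$$
c^*(\kappa)\ \ge\ \max\{1-\gamma,\ 1-C_\gamma\kappa^{-2}\}.
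$$
*The bound also holds for algorithms that are given $\eta^0$ and $\Sigma_1,\dots,\Sigma_M$.*

The constant $1-\gamma$ comes from the jump of the thresholding map. At the threshold $v$, zero and a nonzero point $a$ are both optimal, and
$$
\|a\|=(1-\gamma)(\|v\|+\|v-a\|).
$$
Weak correlations can make almost all rows choose the same side of this tie, with the side encoding the answer to an NP-hard question. An output with a ratio below $1-\gamma$ would reveal the answer.

**Remark 3.1:** The proof works along any polynomially bounded, efficiently computable sequence $(n,p,t)$, indexed by $k$, such that
$$
p\ge k,\qquad k^{1/\gamma}\log p/n\to0,\qquad kt^2\to0,\qquad t\ge C'\sqrt{\log p/n}, \tag{3}
$$
where $C'$ is a sufficiently large constant. This includes the usual tuning $t\asymp\sqrt{\log p/n}$.

It also includes $\gamma=1/2$, $t\asymp1/k$, $n=k^5$ and $p=k^6$. In the notation of Theorem 3.1 of Ma and Kundu, the instances giving the bound $1/2$ then have $\phi=O(1)$, $l\asymp k^{-1/2}$, $R\asymp k^{1/2}$ and $h_1\asymp k$. The hypotheses of that theorem reduce to $n\gtrsim k^4\log p$, which holds. So these hypotheses do not suffice for a group bridge version of (1), whichever polynomial-time algorithm is used.

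### 3.2. Computational algorithm

For $v,b\in\mathbb R^M$, let $f_v(b)=\frac12\|b-v\|^2+P(b)$, and let $\operatorname{prox}(v)$ be the set of minimizers of $f_v$. Write $\mathcal S_\vartheta$ for coordinatewise soft thresholding at level $\vartheta$. Every element of $\operatorname{prox}(v)$ has the form $\mathcal S_\vartheta v$.

With several tasks, there can be ties among many nonzero points. The next inequality shows that a single point is close to all of them.

**Lemma 3.1** (center of a tie). *If $b=\mathcal S_\vartheta v\in\operatorname{prox}(v)$ and $B=\mathcal S_{\vartheta'}v$ with $\vartheta'\ge\vartheta$, then*
$$
\|(1-\gamma)v+\gamma B-b\|^2\le(1-\gamma)^2\|v-b\|^2+2\gamma^2\{f_v(B)-f_v(b)\}.
$$

This suggests taking the smallest nearly optimal point and moving it a fraction $1-\gamma$ of the way back to $v$. Let $b_0=\{2(1-\gamma)\}^{1/(2-\gamma)}$ and fix a small rational $\omega>0$. For $\|v\|_1\le5M$, let $\vartheta^*(v)$ be the largest $\vartheta\in[0,6M]$ such that $f_v(\mathcal S_\vartheta v)\le\min f_v+\omega$. Define
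$$
G(v)=\begin{cases}0,&\|v\|_1\le b_0/2,\\ (1-\gamma)v+\gamma\,\mathcal S_{\vartheta^*(v)}v,& b_0/2<\|v\|_1<5M,\\ \operatorname{prox}(v),&\|v\|_1\ge5M.\end{cases}
$$
The minimizer in the last case is unique. Let $\alpha$ be the largest diagonal entry of the matrices $\hat\Gamma_m$, and put $t_\alpha=(\lambda/\alpha)^{1/(2-\gamma)}$. Starting from $\eta^{(0)}=0$, iterate
$$
v^{(i)}=\eta^{(i)}-\alpha^{-1}\nabla\mathcal L(\eta^{(i)}),\qquad \eta^{(i+1)}_{(j)}=t_\alpha\,G\big(v^{(i)}_{(j)}/t_\alpha\big). \tag{4}
$$

**Theorem 3.2** (optimization error). *For every $\varepsilon\in(0,1)$ there are $\omega>0$, $\kappa_0>1$ and $C$ such that the following holds on $\mathcal P(\kappa_0,C)$ with probability at least $1-p^{-2}$. For every global optimum $\hat\eta$ and every $i\ge1$,*
$$
\|\eta^{(i)}-\hat\eta\|\le(1-\gamma+\varepsilon)\|\hat\eta-\eta^0\|+2^{-i}.
$$

**Remark 3.2:** The maps $G$ and $\operatorname{prox}$ are semialgebraic in a fixed number of variables. They can therefore be evaluated in time polynomial in the number of bits (Basu et al., 2006). Rounding perturbs $v^{(i)}$ by an exponentially small amount, which adds an exponentially small term to the recursions in our proofs.

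**Corollary 3.1.** *If $\mathrm{NP}\not\subseteq\mathrm{BPP}$, then $\lim_{\kappa\downarrow1}c^*(\kappa)=1-\gamma$.*

## 4. Optimization Error with a Tuned Penalty Level

In practice the penalty level is chosen by the analyst, who might hope to avoid ties. We now allow any $\lambda'\in[\lambda,2\lambda]$, while $t$, $s$ and the class $\mathcal P(\kappa,C)$ remain defined through $\lambda$.

Consider ordinary proximal gradient descent from zero, with $v^{(i)}$ as in (4) and
$$
\eta^{(i+1)}_{(j)}\in\operatorname*{argmin}_b\Big\{\frac\alpha2\|b-v^{(i)}_{(j)}\|^2+\lambda'P(b)\Big\}. \tag{5}
$$

**Theorem 4.1** (most penalty levels). *There are $\kappa_0\in(1,2]$, $C$ and $C'$ such that, for $1\le\kappa\le\kappa_0$, the following holds on $\mathcal P(\kappa,C)$ with probability at least $1-p^{-2}$. There is a Lipschitz function $e\ge0$ on $[\lambda,2\lambda]$ with*
$$
\frac1\lambda\int_\lambda^{2\lambda}e(\lambda')\,d\lambda'\le C'\Big(\kappa-1+\sqrt{\frac{s\log p}{n}}\Big)kt^2
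$$
*such that, for every $\lambda'\in[\lambda,2\lambda]$, every global optimum $\hat\eta$ at level $\lambda'$, and every $i$, the iterates (5) satisfy*
$$
\|\eta^{(i)}-\hat\eta\|^2\le e(\lambda')+4^{-i}\|\hat\eta\|^2 .
$$
*Moreover, $\|\hat\eta-\eta^0\|^2\le C'kt^2$.*

The instances in Theorem 3.1 have $\|\hat\eta-\eta^0\|^2\asymp kt^2$, so $kt^2$ is the order of the worst-case squared statistical error. When $\Sigma_m=I$, the squared optimization error at most penalty levels is smaller than this by a factor of order $\sqrt{s\log p/n}$. The term $\kappa-1$ cannot be improved, even by a data-dependent choice of $\lambda'$.

**Theorem 4.2** (lower bound under tuning). *Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. There is $c_0>0$ with the following property for every $\kappa\in(1,2]$ and every $C$. No polynomial-time algorithm can, on every problem in $\mathcal P(\kappa,C)$ and with probability at least $2/3$, return $\lambda'\in[\lambda,2\lambda]$ and $\tilde\eta$ such that*
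$$
\|\tilde\eta-\hat\eta\|^2\le c_0(\kappa-1)kt^2
$$
*for some global optimum $\hat\eta$ at level $\lambda'$.*

**Remark 4.1:** Fix $\kappa\in(1,\kappa_0]$ and take $C\ge(\kappa-1)^{-2}$ sufficiently large. Draw $\lambda'$ uniformly from a fine grid and run (5) for $n$ steps. By Theorem 4.1 and Markov's inequality, the squared error is $O((\kappa-1)kt^2)$ with probability at least $2/3$. The two theorems thus match up to a constant that does not depend on $\kappa$.

## 5. Discussion

The guarantee (1) does not extend to the group bridge. For nearly isotropic designs, it is replaced by the ratio $1-\gamma$ at a prescribed penalty level, and by a squared error of order $(\kappa-1)kt^2$ when the level can be tuned. These limits concern computation of the estimator (2). They do not prevent efficient estimation of $\eta^0$.

Several questions remain. We have not determined $c^*(\kappa)$ at a fixed $\kappa>1$, and the lower bounds say nothing about $\kappa=1$. The constants $\kappa_0$ and $C$ depend on $M$. The hard covariance matrices are specially constructed, so the lower bounds do not show that any particular imaging dataset is difficult. Finally, the algorithmic proofs use Gaussianity only through Lemma S3, and they apply to any noise model or estimated noise covariance for which its bounds hold.

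## Supplementary Materials

Below, $c$ and $C$ also denote positive constants that may change from line to line. Put $\psi(\eta)=\|\eta\|^2+\rho(\eta)$. Since $x\le x^\gamma+x^2$ for $x\ge0$, and $\gamma<1$,
$$
\|\eta\|_1\le M\psi(\eta),\qquad \|\eta\|_1\le\rho(\eta)^{1/\gamma},\qquad \rho(\eta+\eta')\le\rho(\eta)+\rho(\eta'). \tag{6}
$$

### S1. The thresholding maps

**Lemma S1.** *Let $b\in\operatorname{prox}(v)$ and $b'\in\operatorname{prox}(v')$.*

*(a) If $b\ne0$, then $b=\mathcal S_\vartheta v$ with $\vartheta=\gamma\|b\|_1^{\gamma-1}$, and $\|b\|_1\ge b_0$.*

*(b) If $\|v\|_1\ge4M$, then $\|b\|_1\ge M$. If also $\|v'\|_1\ge4M$, then $\|b-b'\|\le2\|v-v'\|$.*

*(c) $\|b-b'\|^2\le C\{|P(b)-P(b')|+\|v-v'\|^2\}$.*

*Proof.* (a) First-order optimality gives $v-b\in\vartheta\,\partial\|b\|_1$, which means $b=\mathcal S_\vartheta v$. Hence $\langle v-b,b\rangle=\gamma P(b)$, and
$$
0\le f_v(0)-f_v(b)=\tfrac12\|b\|^2-(1-\gamma)P(b).
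$$
As $\|b\|\le\|b\|_1$, this gives $\|b\|_1\ge b_0$.

(b) From $f_v(b)\le f_v(v)$ we get $\|v-b\|^2\le2\|v\|_1$. Thus $\|b\|_1\ge\|v\|_1-\sqrt{2M\|v\|_1}\ge M$. For any two nonzero minimizers, (a) gives
$$
\|b-b'\|\le\|v-v'\|+\sqrt M\,|\vartheta-\vartheta'|. \tag{7}
$$
If both have $L_1$ norm at least $M$, the last term is at most $\gamma(1-\gamma)M^{\gamma-1}\|b-b'\|\le\|b-b'\|/4$.

(c) Suppose both points are nonzero. On $\{P\ge b_0^\gamma\}$, the level $\vartheta$ is a bounded Lipschitz function of $P$. So $|\vartheta-\vartheta'|^2\le C|P(b)-P(b')|$, and (7) applies. If $b'=0\ne b$, then $\|b\|\le\|v\|\le\|v-v'\|+4M$ by (b), while $P(b)\ge b_0^\gamma$. The remaining cases are symmetric or trivial. ∎

*Proof of Lemma 3.1.* If $b=0$, then $B=0$ and equality holds. Otherwise put $r=v-b$ and $u=b-B$. The vector $u$ is supported within the support of $b$ and has the same signs. By Lemma S1(a) and $\|B\|_1\le\|b\|_1$,
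$$
\langle r,u\rangle=\gamma\|b\|_1^{\gamma-1}(\|b\|_1-\|B\|_1)\ge\gamma\{P(b)-P(B)\}.
$$
Consequently
$$
f_v(B)-f_v(b)=\langle r,u\rangle+\tfrac12\|u\|^2-P(b)+P(B)\ge\tfrac12\|u\|^2-\tfrac{1-\gamma}{\gamma}\langle r,u\rangle .
$$
The vector in the lemma equals $(1-\gamma)r-\gamma u$. Its squared norm is
$$
(1-\gamma)^2\|r\|^2+2\gamma^2\big\{\tfrac12\|u\|^2-\tfrac{1-\gamma}\gamma\langle r,u\rangle\big\},
$$
which proves the claim. ∎

**Lemma S2.** *For each $\varepsilon\in(0,1)$ there are $\omega,r_1,\Lambda>0$ such that, for all $v,v'$ and all $b\in\operatorname{prox}(v')$,*
$$
\|G(v)-b\|\le(1-\gamma+\varepsilon)(\|v'-b\|-r_1)_++\Lambda\|v-v'\| .
$$

*Proof.* Put $r_*=\min\{b_0/(4\sqrt M),\ \gamma(6M)^{\gamma-1}\}$. Take $r_1=\varepsilon r_*/4$ and a rational $\omega\le r_1^2$.

The function $D(v,\vartheta)=f_v(\mathcal S_\vartheta v)-\min f_v$ is uniformly continuous on $\{\|v\|_1\le6M\}\times[0,6M]$. Choose $h\le b_0/(4\sqrt M)$ so that moving $v$ by at most $h$ within this set changes $D$ by at most $\omega$.

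By Lemma S1, both $\|v'-b\|$ and $\|G(v)-v\|$ are bounded by a constant. The claim therefore holds for $\|v-v'\|\ge h$ if $\Lambda$ is large. Suppose now that $\|v-v'\|<h$, so that $\|v-v'\|_1<b_0/4\le1/2$.

If $\|v\|_1\le b_0/2$, then $G(v)=b=0$. If $\|v\|_1\ge5M$, Lemma S1(b) applies.

In the remaining case, $b_0/4<\|v'\|_1<6M$, and Lemma S1(a) gives $\|v'-b\|\ge r_*$. Write $b=\mathcal S_\vartheta v'$ with $\vartheta\in[0,6M]$. Since $D(v',\vartheta)=0$, we have $D(v,\vartheta)\le\omega$, and hence $\vartheta\le\vartheta^*(v)$. Also $D(v',\vartheta^*(v))\le2\omega$. Apply Lemma 3.1 at $v'$, and use that soft thresholding is 1-Lipschitz:
$$
\|G(v)-b\|\le\|v-v'\|+(1-\gamma)\|v'-b\|+2\sqrt\omega .
$$
The claim follows because $2\sqrt\omega+2r_1\le\varepsilon\|v'-b\|$. ∎

### S2. Deviation bounds

**Lemma S3.** *Assume (C1) and $s\log p\le n$. There is $C_0$, depending on an upper bound for $\kappa$, such that with probability at least $1-p^{-2}$,*
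$$
\|\hat g-\Sigma\eta^0\|_\infty+\|(\hat\Gamma-\Sigma)\eta^0\|_\infty\le C_0\sqrt{\log p/n}
$$
*and, for all $u,u'$ with at most $s$ nonzero rows,*
$$
|\langle u,(\hat\Gamma-\Sigma)u'\rangle|\le C_0\sqrt{s\log p/n}\;\|u\|\|u'\| .
$$

*Proof.* Each entry in the first display is an average of $n$ independent centered products of Gaussian variables with bounded variances. So is $a^T(\hat\Gamma_m-\Sigma_m)a'$ for fixed unit vectors $a,a'$. By Bernstein's inequality, such an average exceeds $x$ in absolute value with probability at most $2\exp\{-cn\min(x,x^2)\}$.

A union bound over the entries proves the first claim. For the second, take a $1/4$-net of the unit sphere on each support of size $\min(s,p)$. There are at most $(9p)^s$ net points in total, and the supremum is at most twice the maximum over pairs of them. Take a union bound over pairs and tasks, and then sum over tasks using Cauchy–Schwarz. ∎

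We use two consequences of a bound $|\langle u,Eu'\rangle|\le\delta\|u\|\|u'\|$ for arrays with at most $s$ nonzero rows. For an integer $A$, splitting into $A$ pieces gives the same bound with $A\delta$ for arrays with at most $As$ nonzero rows. Sorting the rows by norm and splitting them into consecutive groups of size $s$ gives, for every $u$,
$$
|\langle u,Eu\rangle|\le\delta\big(\|u\|+\|u\|_1/\sqrt s\big)^2\le2\delta\big(\|u\|^2+\|u\|_1^2/s\big). \tag{8}
$$

### S3. Proofs of Theorems 3.2 and 4.1

Work on the event of Lemma S3. Measure coefficients in units of $t_\alpha$, rescale $R$ accordingly, and divide the criterion by $\alpha t_\alpha^2$. At penalty level $\mu\lambda$, it becomes, up to an additive constant,
$$
E_\mu(\eta)=\tfrac12\langle\eta-\eta^0,\Gamma(\eta-\eta^0)\rangle-\langle\xi,\eta-\eta^0\rangle+\mu\rho(\eta),\qquad\Gamma=\hat\Gamma/\alpha .
$$

Let $\delta_0$ be a small constant, and take $\kappa_0$ close to one and $C$ large. Then $\alpha$ is close to one and $t_\alpha\in[t/2,2t]$. After replacing $s$ by $4s$, the following hold with $\delta=C_0'(\kappa-1+\sqrt{s\log p/n})\le\delta_0$, where $C_0'$ is a constant.

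*(D1)* $|\langle u,(\Gamma-I)u'\rangle|\le\delta\|u\|\|u'\|$ for arrays with at most $s$ nonzero rows, and the diagonal entries of $\Gamma$ are at most one.

*(D2)* $\|\xi\|_\infty\le\delta_0$.

*(D3)* $\max\{k,\|\eta^0\|^2,R^{1/\gamma}\}\le s$ and $R\ge2\rho(\eta^0)$.

Let $S$ be the row support of $\eta^0$. The gradient step is
$$
v(\eta)=\eta^0+\xi+(I-\Gamma)(\eta-\eta^0).
$$
Write $\operatorname{prox}_\mu$ for the thresholding map with penalty $\mu P$. It satisfies $\operatorname{prox}_\mu(v)=\tau\operatorname{prox}(v/\tau)$ with $\tau=\mu^{1/(2-\gamma)}$. So Lemma S1(c) holds uniformly over $\mu\in[1/2,3]$, and nonzero outputs have $L_1$ norm at least $b_0/2$.

**Lemma S4.** *Let $\delta_0$ be small and $\mu\in[1/2,3]$. Every minimizer $\hat\eta$ of $E_\mu$ over $\Omega$ also minimizes it over $\mathbb B=\{\|\eta\|_1\le4Ms\}$. It satisfies $\psi(\hat\eta-\eta^0)\le Ck$, has at most $2s/b_0$ nonzero rows, and obeys $\hat\eta_{(j)}\in\operatorname{prox}_\mu(v(\hat\eta)_{(j)})$ for all $j$.*

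*Proof.* Let $\eta\in\mathbb B$ satisfy $E_\mu(\eta)\le E_\mu(\eta^0)$, and put $\Delta=\eta-\eta^0$. Then $\|\Delta\|_1\le5Ms$. By (6), (8) and (D2),
$$
\tfrac12\|\Delta\|^2+\mu\{\rho(\eta)-\rho(\eta^0)\}\le C\delta_0\psi(\Delta).
$$
For small $\delta_0$, this implies
$$
\tfrac14\|\Delta\|^2+\mu\{\rho(\eta)-\rho(\eta^0)\}\le\tfrac\mu3\rho(\Delta). \tag{9}
$$
Using $\rho(\Delta)\le\rho(\eta)+\rho(\eta^0)$, we get $\rho(\eta)\le2\rho(\eta^0)$, so $\eta\in\Omega$. Since $\eta^0\in\Omega\subset\mathbb B$, the minimizers over $\Omega$ and $\mathbb B$ coincide.

Next, $\rho(\eta)-\rho(\eta^0)\ge\rho(\Delta)-2\rho(\Delta_S)$. Young's inequality gives $2\mu\rho(\Delta_S)\le\|\Delta\|^2/8+Ck$. Inserting these in (9) yields $\psi(\Delta)\le Ck$.

Put $\hat v=v(\hat\eta)$. Then $\|\hat v_{(j)}\|_1\le s+M\delta_0+2\delta s\le2s$. Replacing row $j$ of $\hat\eta$ by a point of $\operatorname{prox}_\mu(\hat v_{(j)})$ therefore gives an element of $\mathbb B$. Because the diagonal of $\Gamma$ is at most one, $E_\mu$ decreases by at least the decrease in
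$$
\tfrac12\|b-\hat v_{(j)}\|^2+\mu P(b).
$$
So $\hat\eta_{(j)}$ already minimizes this function. Its nonzero rows thus have $L_1$ norm at least $b_0/2$, and $\|\hat\eta\|_1\le s$ bounds their number. ∎

**Lemma S5.** *For small $\delta_0$, the iterates of (4), and those of (5), have at most $s$ nonzero rows outside $S$ and norm at most $2\sqrt s$.*

*Proof.* Both row maps shrink the norm, and both vanish on the ball of radius $r_0=b_0/(4\sqrt M)<1$. Suppose the claim holds at step $i$. For any set $T$ of at most $2s$ rows,
$$
\|(v^{(i)}-\eta^0)_T\|\le\delta_0\sqrt{2Ms}+6\delta\sqrt s<r_0\sqrt s .
$$
Hence fewer than $s$ rows outside $S$ survive thresholding. Taking $T$ to be these rows together with $S$ gives $\|\eta^{(i+1)}\|\le\|v^{(i)}_T\|\le2\sqrt s$. ∎

Let $T$ now be the union of the row supports of $\eta^0$, $\hat\eta$, $\eta^{(i)}$ and $\eta^{(i+1)}$. It has at most $As$ elements, where $A=3+\lceil2/b_0\rceil$. With $d_i=\|\eta^{(i)}-\hat\eta\|$ and $\delta_1=A\delta$,
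$$
\|(v^{(i)}-\hat v)_T\|\le\delta_1d_i . \tag{10}
$$

*Proof of Theorem 3.2.* Here $\mu=1$. Use Lemma S2 with $\varepsilon/2$, and take $\sqrt M\delta_0\le r_1$. Since $\hat v-\hat\eta=\xi-\Gamma(\hat\eta-\eta^0)$,
$$
\big(\|\hat v_{(j)}-\hat\eta_{(j)}\|-r_1\big)_+\le\|\{\Gamma(\hat\eta-\eta^0)\}_{(j)}\| .
$$
Apply Lemma S2 to each row in $T$, and take the Euclidean norm over these rows. By (D1) and (10),
$$
d_{i+1}\le(1-\gamma+\varepsilon/2)(1+\delta_1)\|\hat\eta-\eta^0\|+\Lambda\delta_1d_i .
$$
Also $d_0\le\|\hat\eta-\eta^0\|+\|\eta^0\|$. For small $\delta_0$, iterating gives
$$
d_i\le(1-\gamma+\varepsilon)\|\hat\eta-\eta^0\|+2^{-i}\|\eta^0\|\qquad(i\ge1).
$$
In the original units $\|\eta^0\|\le1$, which completes the proof. ∎

*Proof of Theorem 4.1.* Let $V(\mu)=\min_{\mathbb B}E_\mu$, a concave Lipschitz function. For $\mu\in[1,2]$ and $0<h\le1/2$, put
$$
Z(\mu)=2V(\mu)-V(\mu+h)-V(\mu-h)\ge0 .
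$$
We first show that an iterate far from $\hat\eta$ forces $Z(\mu)$ to be large.

Write $\Delta=\eta^{(i+1)}-\hat\eta$ and $\pi_j=P(\eta^{(i+1)}_{(j)})-P(\hat\eta_{(j)})$. For $U\subset T$, direct expansion gives
$$
E_\mu(\hat\eta+\Delta_U)-V(\mu)=\sum_{j\in U}q_j+\tfrac12\langle\Delta_U,(\Gamma-I)\Delta_U\rangle,
$$
where
$$
q_j=\tfrac12\|\eta^{(i+1)}_{(j)}-\hat v_{(j)}\|^2-\tfrac12\|\hat\eta_{(j)}-\hat v_{(j)}\|^2+\mu\pi_j .
$$
Since $\eta^{(i+1)}_{(j)}\in\operatorname{prox}_\mu(v^{(i)}_{(j)})$, we have $q_j\le\langle v^{(i)}_{(j)}-\hat v_{(j)},\Delta_{(j)}\rangle$.

Split $T$ into $U_+=\{j\in T:\pi_j<0\}$ and its complement $U_-$. By Lemma S5, both arrays $\hat\eta+\Delta_{U_\pm}$ lie in $\mathbb B$. Use them as competitors at the levels $\mu\pm h$ and add the two inequalities. The terms $\pm h\rho(\hat\eta)$ cancel, and (10) gives
$$
h\sum_j|\pi_j|\le Z(\mu)+\delta_1\big(d_id_{i+1}+\tfrac12d_{i+1}^2\big)\le Z(\mu)+\delta_1(d_i^2+d_{i+1}^2).
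$$
On the other hand, Lemma S1(c) and (10) give
$$
d_{i+1}^2\le C_1\sum_j|\pi_j|+C_1\delta_1^2d_i^2 .
$$
Choose $h=8C_1\delta_1$, with $\delta_0$ so small that $h\le1/2$ and $C_1\delta_1^2\le1/16$. The last two displays yield
$$
d_{i+1}^2\le\frac{8C_1}{7h}Z(\mu)+\frac14d_i^2,\qquad\text{and hence}\qquad d_i^2\le\frac{2C_1}{h}Z(\mu)+4^{-i}\|\hat\eta\|^2 .
$$

It remains to average $Z$. Wherever $V$ is differentiable, $V'(\mu)=\rho(\hat\eta)$ for a minimizer $\hat\eta$ at level $\mu$. Lemma S4 and (6) then give $|V'(\mu)-\rho(\eta^0)|\le Ck$. By concavity, $Z(\mu)\le h\{V'(\mu-h)-V'(\mu+h)\}$ almost everywhere. Therefore
$$
\int_1^2Z(\mu)\,d\mu\le h\Big(\int_{1-h}^{1+h}V'-\int_{2-h}^{2+h}V'\Big)\le Ch^2k .
$$
The function $e(\mu\lambda)=2C_1t_\alpha^2Z(\mu)/h$ has the required properties. The statistical error bound is part of Lemma S4. ∎

### S4. Construction of hard problems

A *tie* consists of a positive definite $d\times d$ matrix $H$ and an array $v\in\mathbb R^{d\times M}$, both with algebraic entries, such that
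$$
f(b)=\tfrac12\langle b-v,H(b-v)\rangle+\rho(b)
$$
has exactly two minimizers $a_0,a_1$, and their $(1,1)$ entries differ. Its *ratio* is
$$
\frac{\|a_1-a_0\|}{\|v-a_0\|+\|v-a_1\|}.
$$

**Lemma S6.** *There is a tie with $d=1$, $H=1$ and ratio $1-\gamma$. For all large $\kappa$, there is a tie with $d=2$, ratio at least $1-C_\gamma\kappa^{-2}$, and the eigenvalues of $H$ in $(\kappa^{-1/2},\kappa^{1/2})$.*

*Proof.* For the first tie, take $v=v_0\mathbf 1$ with $v_0>0$. By Lemma S1(a), every minimizer is $x\mathbf 1$ for some $x\ge0$. For $x>0$,
$$
f(x\mathbf 1)-f(0)=Mx\{x/2+(Mx)^{\gamma-1}-v_0\}.
$$
The function $x/2+(Mx)^{\gamma-1}$ has a unique minimizer $\beta>0$, at which $(M\beta)^{\gamma-1}=\beta/\{2(1-\gamma)\}$. Set $v_0$ equal to its minimum value, $\beta(2-\gamma)/\{2(1-\gamma)\}$. The minimizers of $f$ are then $0$ and $\beta\mathbf 1$, and the ratio is $\beta/(2v_0-\beta)=1-\gamma$.

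For the second tie, choose a rational $x\in[4/\kappa,5/\kappa]$ and define $v_0$ by $2x=\gamma(1-\gamma)v_0^{\gamma-2}$. Let $H$ have diagonal entries $1$ and off-diagonal entries $1-x$. Let $v$ have first column $(v_0,v_0)^T$ and all other columns zero. A minimizer also has all other columns zero. Denote its first column by $(b_1,b_2)^T$.

Since $\rho(b)\le f(v)=2v_0^\gamma$, we have $\min(|b_1|,|b_2|)\le v_0$. If both entries were nonzero, the second derivative in the direction $(1,-1)$ would be
$$
2x-\gamma(1-\gamma)\big(|b_1|^{\gamma-2}+|b_2|^{\gamma-2}\big)<0 .
$$
So every minimizer lies on an axis.

On either axis, the problem is scalar thresholding of $(2-x)v_0$. For large $\kappa$, Lemma S1 gives a unique solution $\beta\ge v_0$, with $0<2v_0-\beta\le2v_0^{\gamma-1}$. The two minimizers have first columns $(\beta,0)^T$ and $(0,\beta)^T$. The squared ratio is
$$
\frac{\beta^2}{\beta^2+(2v_0-\beta)^2}\ge1-4v_0^{2\gamma-4}\ge1-C_\gamma\kappa^{-2}.
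$$
The ratio is at least its square.

Finally, multiply $H$ by a rational $a\in[\sqrt\kappa/3,\sqrt\kappa/2]$, and multiply $v,a_0,a_1$ by $a^{-1/(2-\gamma)}$. This preserves the tie and its ratio. The eigenvalues become $ax$ and $a(2-x)$, which lie in the required interval. ∎

We use the following result of Berman and Karpinski (1999). There are rational $K,g\in(0,1)$ for which it is NP-hard to distinguish, among graphs with $\nu$ vertices and maximum degree three, those with independence number at most $(K-g)\nu$ from those with independence number at least $(K+g)\nu$. Denote the two answers by $\chi=0$ and $\chi=1$. By taking disjoint copies, we may assume that $\nu$ is large.

For $b\in\mathbb R^{d\times M}$, write $b^N$ for $N$ stacked copies of $b$, padded with zero rows. Let $\Sigma^H=\operatorname{diag}(H,\dots,H,H_{11}I)$, with $N$ copies of $H$.

**Lemma S7.** *Fix a tie and $\varepsilon\in(0,1)$. There are an integer $L$ and constants $\theta_0,c_1,C_1>0$ with the following property. Given a graph as above, a rational $\theta\in(0,\theta_0]$, $N=(L+1)\nu$ and $p\ge dN$, one can construct in polynomial time covariance matrices $\Sigma_m$ and an array $\eta^\circ$, supported on the first $dN$ rows, such that:*

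*(i) $\|\Sigma_m-\Sigma^H\|_{\rm op}\le C_1\theta$ and $\|\eta^\circ-v^N\|_\infty\le C_1\theta$.*

*(ii) Let $F(\eta)=\frac12\langle\eta-\eta^\circ,\Sigma(\eta-\eta^\circ)\rangle+\rho(\eta)$. There is $\eta^*$, consisting of $N$ blocks from $\{a_0,a_1\}$ and zeros elsewhere, for which*
$$
F(\eta)\le F(\eta^*)+c_1\theta\{N+\psi(\eta)\}\quad\Longrightarrow\quad\|\eta-a_\chi^N\|\le\varepsilon\sqrt N .
$$

*Proof.* **Step 1: a Boolean quadratic.** For $\zeta=(x,z)\in\mathbb R^\nu\times\mathbb R^{L\nu}$, let $|x|=\sum_ix_i$, let $\bar z$ be the mean of $z$, and let $\mathcal E(x)$ be the sum of $x_ix_j$ over the edges. Define
$$
Q(\zeta)=\mathcal E(x)-\bar z(|x|-K\nu)+\tfrac g2|x| .
$$
The Hessian of $Q$ has absolute row sums at most four, and its linear coefficients are at most one.

For binary $x$, the maximum of $|x|-\mathcal E(x)$ is the independence number. Hence
$$
m_*=\min_{x\in\{0,1\}^\nu}\{K\nu-|x|+\mathcal E(x)+\tfrac g2|x|\}
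$$
is at least $g\nu$ when $\chi=0$, and at most $-g\nu/2$ when $\chi=1$.

For binary $\zeta$, we have $Q(\zeta)\ge\bar zm_*$. The minimum $Q^*=\chi m_*$ is attained at some binary $\zeta^*$. It follows that
$$
Q(\zeta)-Q^*\ge\frac g{2L}\sum_l|z_l-\chi|\qquad(\zeta\in\{0,1\}^N). \tag{11}
$$

**Step 2: the design.** Split $\eta$ into blocks $b_1,\dots,b_N$ of $d$ rows and a remainder $\eta_{\rm out}$. Let $\ell(b)$ be the affine function of the $(1,1)$ entry of $b$ with $\ell(a_0)=0$ and $\ell(a_1)=1$. Consider
$$
\sum_{i=1}^Nf(b_i)+\theta\,Q\big(\ell(b_1),\dots,\ell(b_N)\big)+\tfrac12H_{11}\|\eta_{\rm out}\|^2+\rho(\eta_{\rm out}). \tag{12}
$$
This is $\rho(\eta)$ plus a quadratic function that separates over tasks. The Hessian $\Sigma$ of the quadratic differs from $\Sigma^H$ only in the first task, by a symmetric matrix with absolute row sums $O(\theta)$. Let $\eta^\circ$ minimize the quadratic. Then (12) equals $F$ up to a constant.

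The gradient of the quadratic at $v^N$ has entries $O(\theta)$. For small $\theta$, a Neumann series shows that $\Sigma^{-1}$ has bounded absolute row sums. This proves (i). Let $\eta^*$ have blocks $a_{\zeta_i^*}$.

**Step 3: near-minimizers.** Let $a_{\zeta_i}$ be a nearest point of $\{a_0,a_1\}$ to $b_i$, at distance $r_i$, and write $\zeta=(x,z)$. Put
$$
\Pi=\frac g{2L}\sum_l|z_l-\chi|+\sum_i(r_i+r_i^2)+\|\eta_{\rm out}\|^2 .
$$
With $D_0=\|a_1-a_0\|$, choose $L$ so that $2D_0^2/(L+1)\le\varepsilon^2/2$. Then, for a constant $C_2\ge2$,
$$
\|\eta-a_\chi^N\|^2\le2\sum_ir_i^2+2D_0^2\Big(\nu+\sum_l|z_l-\chi|\Big)+\|\eta_{\rm out}\|^2\le\frac{\varepsilon^2N}2+C_2\Pi . \tag{13}
$$
The bounds on the coefficients of $Q$ give
$$
|Q(\ell(b_1),\dots,\ell(b_N))-Q(\zeta)|\le C_3\sum_i(r_i+r_i^2).
$$

Fix $r\in(0,1)$ with $2(C_3+1)r\le\varepsilon^2/(4C_2)$. The function $f$ is continuous, grows quadratically, and has exactly two minimizers. So there is $c_r>0$ such that $f(b_i)-\min f\ge c_r(r_i+r_i^2)$ whenever $r_i\ge r$. If $\theta(C_3+1)\le c_r$, then in all cases
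$$
f(b_i)-\min f\ge\theta(C_3+1)(r_i+r_i^2-2r).
$$
Combining this with (11) and (12), for $\theta\le H_{11}/2$,
$$
F(\eta)-F(\eta^*)\ge\theta\Big\{\Pi-\frac{\varepsilon^2N}{4C_2}\Big\}. \tag{14}
$$

Finally, (i) gives $F(\eta)\ge c\psi(\eta)-CN$ and $F(\eta^*)\le CN$, uniformly in small $\theta$. For small $c_1$, the hypothesis in (ii) therefore implies $\psi(\eta)\le CN$. After decreasing $c_1$ further, it implies $F(\eta)-F(\eta^*)\le\theta\varepsilon^2N/(4C_2)$. Now (14) gives $\Pi\le\varepsilon^2N/(2C_2)$, and (13) completes the proof. ∎

### S5. Proofs of Theorems 3.1 and 4.2

Both reductions construct $\Sigma_m$ and an array $\eta^\circ$ with $k$ nonzero rows and bounded entries, such that $\rho(\eta^\circ)\asymp k$. Choose $(n,p,t)$ as in (3), with $C'\ge C$. Set $\eta^0=t\eta^\circ$, and choose a rational $R\in[2\rho(\eta^0),3\rho(\eta^0)]$. Then $s=O(k^{1/\gamma})$, and (C2), (C3) and $\|\eta^0\|\le1$ hold for large $k$.

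The reduction samples the Gaussian data and runs the supposed algorithm. The polynomially many bits that the algorithm reads can be sampled in polynomial time, up to total variation error $o(1)$. The reduction knows $\eta^0$ and $\Sigma_m$, so it may supply them too.

Measure coefficients in units of $t$. On the rescaled feasible set, $\|\eta\|_1\le s$. By Lemma S3, (6) and (8), with probability $1-o(1)$,
$$
\big|t^{-2}\mathcal L(t\eta)-\tfrac12\langle\eta,\Sigma\eta\rangle+\langle\Sigma\eta^\circ,\eta\rangle\big|\le\delta'\psi(\eta) \tag{15}
$$
for all feasible $\eta$. The constant $\delta'$ can be made as small as we wish by taking $C'$ and $k$ large.

*Proof of Theorem 3.1.* Take a tie from Lemma S6, and suppose that an algorithm attains a ratio $c$ below that of the tie. In particular, $c<1$. Choose $\varepsilon$ with
$$
c(\|v-a_0\|+\|v-a_1\|)+10\varepsilon<\|a_1-a_0\| .
$$
Apply Lemma S7 with $k=dN$. Take $\theta$ so small that the eigenvalue condition in (C1) holds, $\|\eta^\circ-v^N\|\le\varepsilon\sqrt N$, and $N\rho(v)\le2\rho(\eta^\circ)$.

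For $j=0,1$ we have $\rho(a_j)\le f(a_j)\le f(v)=\rho(v)$, so $\eta^*$ is feasible. By (15), every global optimum satisfies
$$
F(\hat\eta)\le F(\eta^*)+\delta'\{\psi(\hat\eta)+\psi(\eta^*)\}.
$$
Since $\psi(\eta^*)\le CN$, Lemma S7(ii) gives $\|\hat\eta-a_\chi^N\|\le\varepsilon\sqrt N$ when $\delta'$ is small.

Also $2^{-n}=o(t\sqrt N)$. Thus, with probability at least $2/3-o(1)$, the rescaled output satisfies
$$
N^{-1/2}\|\tilde\eta-a_\chi^N\|\le c\|v-a_\chi\|+4\varepsilon .
$$
The two balls corresponding to $\chi=0$ and $\chi=1$ are separated by a positive margin. The output therefore determines $\chi$, which implies $\mathrm{NP}\subseteq\mathrm{BPP}$.

The first tie gives $c^*(\kappa)\ge1-\gamma$, and the second gives the other bound for large $\kappa$. Enlarging $C_\gamma$ covers the remaining values of $\kappa$. ∎

*Proof of Theorem 4.2.* Use the first tie, with $\varepsilon=\min\{1/2,\|a_1-a_0\|/8\}$. Choose a rational $\theta\asymp\kappa-1$ such that $\theta\le\theta_0$ and $C_1\theta\le(\kappa-1)/4$. This ensures the eigenvalue condition in (C1) for $\kappa\le2$.

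Let $J=\lceil C_4/\theta\rceil$, where $C_4$ is a large constant independent of $\kappa$. For $j=0,\dots,J$, put $\mu_j=1+j/J$ and $\tau_j=\mu_j^{1/(2-\gamma)}\in[1,2]$.

Place $J+1$ copies of the construction of Lemma S7 on disjoint sets of $N$ rows, with block-diagonal covariance. Multiply the coefficients of copy $j$ by $\tau_j$. Give all other rows identity covariance and zero coefficients. Thus $k=(J+1)N$. Write $\eta^\circ$ for the combined array, and keep $F$ and $\eta^*$ for a single unscaled copy.

At level $\mu\lambda$ with $\mu\in[1,2]$, the rescaled population criterion is
$$
F^\mu(\eta)=\tfrac12\langle\eta-\eta^\circ,\Sigma(\eta-\eta^\circ)\rangle+\mu\rho(\eta).
$$
It separates over the copies, and the term for copy $j$ is
$$
\tau_j^2\{F(\eta^j/\tau_j)+(\mu/\mu_j-1)\rho(\eta^j/\tau_j)\}.
$$

An unconstrained minimizer of $F^\mu$ has $\rho\le\rho(\eta^\circ)$, so it is feasible. Moreover, $F^\mu\ge c\psi-Ck$ and $\min F^\mu\le Ck$. Together with (15), these facts give $\psi(\hat\eta)\le Ck$ and
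$$
F^\mu(\hat\eta)\le\min F^\mu+C\delta'k
$$
for every sample optimum, simultaneously for all $\mu\in[1,2]$. Hence each copy is within $C\delta'k$ of its own minimum.

Given the level $\mu\lambda$ returned by the algorithm, choose $j$ with $|\mu/\mu_j-1|\le1/J$. Then $\eta'=\hat\eta^j/\tau_j$ satisfies
$$
F(\eta')\le F(\eta^*)+\frac{\psi(\eta')+\psi(\eta^*)}{J}+C\delta'(J+1)N .
$$
Take $C_4$ large, and then take $\delta'$ small in terms of $\theta$. Lemma S7(ii) gives $\|\eta'-a_\chi^N\|\le\varepsilon\sqrt N$.

If the algorithm succeeds, its rescaled output therefore satisfies
$$
N^{-1/2}\|\tilde\eta^j/\tau_j-a_\chi^N\|\le\varepsilon+\sqrt{c_0(\kappa-1)(J+1)} .
$$
The product $(\kappa-1)(J+1)$ is bounded uniformly over $\kappa\in(1,2]$. For a sufficiently small $c_0$ independent of $\kappa$, the right side is at most $\|a_1-a_0\|/4$. The nearer of $a_0^N$ and $a_1^N$ then identifies $\chi$, which implies $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎
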